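# Exact Error Probabilities and a Superiorization Guarantee for Set-Theoretic MIMO Detection on Arbitrary Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the error probability of box-constrained MIMO detection for every channel matrix. For symbols with $M$ levels, its vector error probability equals that of rounded least squares after a genie has removed each symbol independently with probability $1/M$. This identity is exact in every dimension and for every noise vector. For Gaussian noise, we obtain a per-user error bound whose average is tight at high signal-to-noise ratio (SNR), uniformly over well-conditioned channels of all sizes. We then prove that superiorization reduces detection errors. On every non-orthogonal channel of full column rank and at every SNR, small perturbations towards the constellation strictly lower the vector error probability. At high SNR, perturbations of fixed strength lower the symbol error ratio by an exponential factor, unless its exponent is already close to optimal. The constants in this guarantee do not depend on the number of antennas.

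## I. Introduction

Set-theoretic estimation represents prior knowledge by constraint sets and computes a point compatible with them, usually by projections [1]. Superiorization [2] perturbs such an algorithm in order to reach a better point at almost no extra cost. Convergence of the perturbed algorithm is well understood. Whether its output is in fact better is known as the guarantee problem, and the available answers give conditions under which a chosen objective value decreases [3], [4]. In estimation, however, the objective is only a proxy for the probability of error.

Fink, Cavalcante, and Stańczak [5] proved that the adaptive projected subgradient method (APSM) [6] tolerates bounded perturbations, and they used it for detection in multiple-input multiple-output (MIMO) systems. Their detectors converge on arbitrary channels. In their simulations on correlated channels, the basic APSM matches the box-relaxation detector and beats linear detection, and a superiorized version gains a further order of magnitude in symbol error ratio (SER). Their theory does not bound any of these error rates.

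This study has two objectives. The first is to compute the error probability of the box detector on a *given* channel, without a statistical channel model or a large-system limit (Theorem 2). The second is to prove that superiorization improves on it (Theorems 3 and 4). Both rest on a symmetrization principle (Theorem 1). Seen from the transmitted point, the constraint box is lopsided. After averaging over the transmitted point, it can be replaced by a random *symmetric* box without changing the law of the error.

### A. Relation to Existing Studies on Box-Relaxation Detection

The box detector was studied for multiuser detection in [7]. The authors of [8] compute its limiting SER on i.i.d. Gaussian channels. In that limit, they show that it outperforms zero forcing (ZF), and they give an upper bound that is tight at high SNR. For binary symbols on the same channels, the authors of [9] obtain the limiting probability of exact recovery. Theorem 2 gives finite-dimensional counterparts of that bound and of that recovery probability for every matrix.

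Other precise results also restrict the channel. They include the analyses of message passing [10], [11], universality results for nearly deterministic matrices [12], and polynomial-time detection at the maximum likelihood threshold of the Gaussian model [13].

The closest predecessors of our identity concern cones. Without noise, the probability of unique recovery from box constraints is the same binomial sum for all matrices in general position [14], [15]. For least squares over an orthant, the correspondence between sign patterns and active sets is known from linear complementarity [16]. It is also a case of the identities for projections onto the chambers of a hyperplane arrangement [17]–[19]. These results count faces, whereas we need the full law of the error, for bounded boxes and for nonconvex perturbations. Our argument builds on the classical additivity of the metric projection [20, Ch. 4].

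### B. Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $d(\mathbf x,\mathcal C)$ for the distance to a set, and $P_{\mathcal C}$ for the projector onto a closed convex set. The fixed point set of a mapping $T$ is $\mathrm{Fix}(T)$, and $(t)_+:=\max\{t,0\}$. Scalar functions act on vectors entrywise. For an index set $\mathcal J$, the matrix $\mathbf 1_{\mathcal J}$ sets the entries outside $\mathcal J$ to zero. The standard Gaussian tail function $Q$ satisfies, for $a,t\ge0$,

$$Q(a+t)\le Q(a)e^{-at-t^2/2},\qquad Q(a)\ge \frac{a}{1+a^2}\,\frac{e^{-a^2/2}}{\sqrt{2\pi}}. \tag{1}$$

In the following facts, $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$.

**Fact 1** (Gaussian concentration and isoperimetry [21, Ch. 2]). *Let $f$ be real-valued and $C$-Lipschitz, and let $t>0$. Then $\mathbb P(f(\mathbf w)\ge \mathbb Ef(\mathbf w)+t)\le e^{-t^2/(2C^2\sigma^2)}$. If $f$ is odd, so that $0$ is a median, then $\mathbb P(|f(\mathbf w)|\ge t)\le 2Q(t/(C\sigma))$, and hence $\mathbb Ef(\mathbf w)^2\le C^2\sigma^2$.*

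**Fact 2** (Anderson [22]). *Let $\mathbf u$ be a centered Gaussian vector and let $\mathcal K=-\mathcal K$ be convex. For every $\mathbf b$, the function $t\mapsto\mathbb P(\mathbf u+t\mathbf b\in\mathcal K)$ is even and nonincreasing on $[0,\infty)$. Moreover, $\mathbb P(\mathbf u\in\mathcal K)$ is nonincreasing in the covariance of $\mathbf u$ with respect to the semidefinite order.*

**Fact 3** (Talagrand [23]). *Let $\pi:=\mathbb P(\mathbf w\in\mathcal E)>0$, and let $\mathbf w'$ have the law of $\mathbf w$ conditioned on $\mathcal E$. Then $\mathbf w$ and $\mathbf w'$ can be coupled so that $\mathbb E\|\mathbf w'-\mathbf w\|^2\le2\sigma^2\log(1/\pi)$.*

## II. Symmetrization of Box Constraints

The results of this section do not involve a channel model. Lemma 1 is the technical step behind Theorem 1.

**Definition 1.** A *box* in $\mathbb R^K$ is a product of compact intervals containing $0$. Two boxes are *adjacent* if they differ in at most one factor, in which case their union and intersection are boxes. A real function $\Psi$ on boxes is a *valuation* if, for all adjacent $\mathcal C,\mathcal D$,

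$$\Psi(\mathcal C)+\Psi(\mathcal D)=\Psi(\mathcal C\cup\mathcal D)+\Psi(\mathcal C\cap\mathcal D). \tag{2}$$

**Definition 2.** A random box $\mathcal C=\prod_k[-a_k,b_k]$ is *balanced* if the pairs $(a_k,b_k)$ are independent, take finitely many values, and satisfy $(a_k,b_k)\overset{d}{=}(b_k,a_k)$. Its *symmetrization* is $\mathcal C^\circ:=\prod_k[-b_k,b_k]$.

**Lemma 1.** *If $\mathcal C$ is balanced and $\Psi$ is a valuation, then $\mathbb E\Psi(\mathcal C)=\mathbb E\Psi(\mathcal C^\circ)$.*

*Proof:* See Appendix A.

**Theorem 1.** *Let $\mathcal C$ be a balanced random box.*

*(a) Let $f:\mathbb R^K\to\mathbb R$ be convex, and let $\mathbf x_f(\mathcal D)$ be its lexicographically smallest minimizer over a box $\mathcal D$. Then $\mathbf x_f(\mathcal C)\overset d=\mathbf x_f(\mathcal C^\circ)$.*

*(b) For every mapping $T:\mathbb R^K\to\mathbb R^K$ and every $\mathcal E\subset\mathbb R^K$,*

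$$\mathbb E\,\#\big(\mathcal E\cap\mathrm{Fix}(P_{\mathcal C}T)\big)=\mathbb E\,\#\big(\mathcal E\cap\mathrm{Fix}(P_{\mathcal C^\circ}T)\big).$$

*In particular, if $T$ is a strict contraction, then the fixed points of $P_{\mathcal C}T$ and $P_{\mathcal C^\circ}T$ have the same law.*

*Proof:* See Appendix B.

Part (b) requires no convexity. It therefore applies to perturbations derived from a discrete constellation.

## III. Application to MIMO Detection

We consider the real-valued model

$$\mathbf y=\mathbf H\mathbf s+\mathbf w,\qquad \mathbf H=[\mathbf h_1,\dots,\mathbf h_K]\in\mathbb R^{N\times K},$$

which includes complex systems with square QAM. The matrix $\mathbf H$ is deterministic, and $\mathbf G:=\mathbf H^T\mathbf H$. The entries $s_k$, $k\in\mathcal I:=\{1,\dots,K\}$, are independent and uniform on $\mathcal A:=\{1-M,3-M,\dots,M-1\}$, where $M\ge2$. Unless stated otherwise, $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ is independent of $\mathbf s$.

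An estimate $\mathbf x\in\mathcal B:=[1-M,M-1]^K$ *errs in symbol $k$* if $|x_k-s_k|\ge1$. The SER is the probability of this event, averaged over $k$. The vector error ratio (VER) is the probability of at least one error.

### A. Set-theoretic Formulation in Error Coordinates

The box detector is

$$\hat{\mathbf x}\in\underset{\mathbf x\in\mathcal B}{\arg\min}\ \|\mathbf H\mathbf x-\mathbf y\|^2, \tag{3}$$

where we select the lexicographically smallest minimizer if there are several. Its error $\hat{\mathbf x}-\mathbf s$ minimizes $\|\mathbf H\mathbf e-\mathbf w\|^2$ over $\mathcal C:=\mathcal B-\mathbf s$. This box is balanced, with $a_k=M-1+s_k$ and $b_k=M-1-s_k$.

The half-widths $b_k$ of $\mathcal C^\circ$ are uniform on $\{0,2,\dots,2M-2\}$. Hence the *free set*

$$\mathcal F:=\{k\in\mathcal I\mid b_k>0\}$$

is independent of $\mathbf w$ and contains each index independently with probability $q:=1-1/M$. Let $\mathbf H_{\mathcal F}$ consist of the columns indexed by $\mathcal F$, and define

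$$\mathbf G_{\mathcal F}:=\mathbf H_{\mathcal F}^T\mathbf H_{\mathcal F},\qquad d_k(\mathcal F):=d\big(\mathbf h_k,\ \mathrm{span}\{\mathbf h_j\mid j\in\mathcal F\setminus\{k\}\}\big).$$

If $\mathbf H_{\mathcal F}$ is injective, we put $\mathbf u^{\mathcal F}:=\mathbf G_{\mathcal F}^{-1}\mathbf H_{\mathcal F}^T\mathbf w$. This is the least squares error when a genie reveals all symbols outside $\mathcal F$. Given $\mathcal F$, its $k$th entry has variance $\sigma^2/d_k(\mathcal F)^2$.

### B. Error Probability of the Basic Algorithm

Let $f(\mathbf x):=\|\mathbf H\mathbf x-\mathbf y\|^2$ and $\Theta_n:=(f-\rho_n)_+$. The basic algorithm of [5] is

$$\mathbf x_{n+1}=P_{\mathcal B}\Big(\mathbf x_n-\lambda_n\frac{\Theta_n(\mathbf x_n)}{\|\nabla f(\mathbf x_n)\|^2}\nabla f(\mathbf x_n)\Big),\qquad \mathbf x_0\in\mathcal B, \tag{4}$$

where the $\lambda_n$ lie in a fixed compact subset of $(0,2)$ and the step is zero if the gradient vanishes. The next statement makes precise the observation in [5] that slowly increasing levels solve (3).

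**Proposition 1.** *Suppose that (3) has a unique solution. Let $\rho_n\uparrow\infty$, with $\rho_0\le\delta$ and $\rho_{n+1}-\rho_n\le\delta$. Then the limit of (4) tends to $\hat{\mathbf x}$ as $\delta\to0$.*

*Proof:* The iterates are constant once $\rho_n\ge\max_{\mathcal B}f$. From the first index with $\rho_n\ge f(\hat{\mathbf x})$ onwards, convexity and boundedness of $\nabla f$ on $\mathcal B$ give

$$\|\mathbf x_{n+1}-\hat{\mathbf x}\|^2\le\|\mathbf x_n-\hat{\mathbf x}\|^2-c\,\Theta_n(\mathbf x_n)^2,$$

with $c>0$ independent of $\delta$. Hence one of the next $\lceil\delta^{-1/2}\rceil$ iterates satisfies $f(\mathbf x_n)\le f(\hat{\mathbf x})+O(\delta^{1/4})$. By compactness and uniqueness, its distance to $\hat{\mathbf x}$ tends to zero with $\delta$. Later iterates are no farther away. ∎

We can now state the first main result.

**Theorem 2.** *Let $\mathbf H$ be arbitrary.*

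*(a) For every fixed $\mathbf w$, and hence for every noise law,*

$$1-\mathrm{VER}_{\rm box}=\mathbb P\big(\mathbf H_{\mathcal F}\text{ is injective and }\|\mathbf u^{\mathcal F}\|_\infty<1\big), \tag{5}$$

*where the event on the right includes $\mathcal F=\emptyset$.*

*(b) For every $\sigma>0$ and every $k$,*

$$\mathbb P(|\hat x_k-s_k|\ge1)\le \bar p_k:=2q\,\mathbb E\,Q\big(d_k(\mathcal F)/\sigma\big). \tag{6}$$

*(c) If the eigenvalues of $\mathbf G$ lie in $[m,L]$ with $m>0$, then*

$$1-\frac{3L}{m}e^{-m/(2\sigma^2)}\ \le\ \frac{\mathrm{SER}_{\rm box}}{K^{-1}\sum_k\bar p_k}\ \le\ 1. \tag{7}$$

*Proof:* See Appendix C.

**Corollary 1.** *Let $\mathbf H$ be injective. At every SNR, each symbol has an error probability under the box detector that is at most its error probability under the ZF detector $P_{\mathcal B}(\mathbf G^{-1}\mathbf H^T\mathbf y)$. Moreover,*

$$q^K\,\mathrm{VER}_{\rm ZF}\le\mathrm{VER}_{\rm box}\le\mathrm{VER}_{\rm ZF}.$$

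*In particular, both detectors have the same diversity order under every fading law on injective matrices.*

*Proof:* Apply Theorem 1(b) to the constant mapping $T\equiv\mathbf u^{\mathcal I}$. The set of ZF errors then has the law of $\{k\in\mathcal F\mid |u_k^{\mathcal I}|\ge1\}$. So ZF errs in symbol $k$ with probability $2qQ(d_k(\mathcal I)/\sigma)\ge\bar p_k$.

The principal submatrix of $\mathbf G^{-1}$ indexed by $\mathcal F$ dominates $\mathbf G_{\mathcal F}^{-1}$ in the semidefinite order. Hence (5) and Fact 2 give the upper bound on the VER. The lower bound follows from (5) by keeping only the event $\mathcal F=\mathcal I$. ∎

### C. Superiorization

For $\tau\in(0,1]$ and $\ell\ge1$, let $\phi$ be the odd, $2$-periodic function with

$$\phi(t)=\min\{t,\ \tau,\ \ell(1-t)\},\qquad t\in[0,1].$$

Define the perturbation $\mathbf v(\mathbf x)$ by $v_k(\mathbf x):=-\phi(x_k-a)$, for any $a\in\mathcal A$. It moves each entry towards the nearest constellation point. For $\tau=1$ it is the $\ell_2$ perturbation of [5], and for $\tau<1$ it is the $\ell_1$ perturbation, with the jump at each decision threshold replaced by a ramp of steepness $\ell$. We study the recursion

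$$\mathbf z_n=\mathbf x_n+\beta\mathbf v(\mathbf x_n),\qquad \mathbf x_{n+1}=P_{\mathcal B}\big(\mathbf z_n-\mu\mathbf H^T(\mathbf H\mathbf z_n-\mathbf y)\big) \tag{8}$$

under the conditions

$$\mathbf 0\prec m\mathbf I\preceq\mathbf G\preceq L\mathbf I,\qquad 0<\mu\le\frac1{2L},\qquad 0\le\beta\le\frac{\mu m}{\ell}. \tag{9}$$

Each iteration needs two matrix-vector products and no matrix inverse.

*Comment 1.* The second step of (8) is the APSM step (4) at $\mathbf z_n$, with $\lambda_n=1$ and level $\rho_n=f(\mathbf z_n)-\frac\mu2\|\nabla f(\mathbf z_n)\|^2\ge0$. Thus (8) differs from the method analyzed in [5] in its levels, in the ramp, and in using a constant $\beta$. These choices make the limit independent of the initial point.

The function $\zeta(t):=t-\beta\phi(t)$ is odd, fixes the integers, and has slopes in $[1-\beta,1+\beta\ell]\subset[\frac12,\frac32]$. In the variable $\mathbf e=\mathbf x-\mathbf s$, the recursion (8) iterates $P_{\mathcal C}T$, where

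$$T(\mathbf e):=(\mathbf I-\mu\mathbf G)\zeta(\mathbf e)+\mu\mathbf H^T\mathbf w. \tag{10}$$

This mapping does not depend on $\mathbf s$. Its Lipschitz constant is at most $(1-\mu m)(1+\beta\ell)\le1-\mu^2m^2$. Therefore (8) converges linearly, and Theorem 1(b) applies to its limit. We denote the error ratios of the limit by $\mathrm{VER}_\beta$ and $\mathrm{SER}_\beta$. For $\beta=0$, the limit is the box detector.

### D. Error Probability of the Superiorized Algorithm

The first guarantee holds at every SNR.

**Theorem 3.** *Assume (9), and let $\Phi_{\mathcal F}(\mathbf e):=\mathbf e+\beta(\mu^{-1}\mathbf G_{\mathcal F}^{-1}-\mathbf I)\phi(\mathbf e)$. Then*

$$1-\mathrm{VER}_\beta=\mathbb P\Big(\mathbf u^{\mathcal F}\in\Phi_{\mathcal F}\big((-1,1)^{\mathcal F}\big)\Big). \tag{11}$$

*If $\mathbf G$ is not diagonal, then for every $\sigma>0$ the right derivative of $\mathrm{VER}_\beta$ at $\beta=0$ is strictly negative. In particular, $\mathrm{VER}_\beta<\mathrm{VER}_{\rm box}$ for all sufficiently small $\beta>0$.*

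*Proof:* See Appendix D.

The exception is necessary, because the box detector is optimal for diagonal $\mathbf G$.

The second guarantee holds for every admissible $\beta>0$, uniformly in the dimension. Let $\mathrm{SER}_{\rm opt}$ be the smallest SER of any detector on the channel $\mathbf H$, regardless of complexity.

**Theorem 4.** *Fix $m,L,\mu,\tau,\ell$ and $\beta>0$ as above. Let $\varepsilon\in(0,L]$ and*

$$c:=\frac{\beta\tau\varepsilon^2}{72\mu L^2}.$$

*There is $\sigma_0>0$, depending only on these parameters, with the following property. For all $K,N,M$, all $\mathbf H$ satisfying (9), and all $\sigma\le\sigma_0$,*

$$\mathrm{SER}_\beta\le e^{-c/\sigma^2}\,\mathrm{SER}_{\rm box}+e^{\varepsilon/\sigma^2}\,\mathrm{SER}_{\rm opt}. \tag{12}$$

*Proof:* See Appendix E.

*Comment 2.* Since $c\le\varepsilon$, every such channel satisfies at least one of

$$\mathrm{SER}_{\rm box}\le e^{2\varepsilon/\sigma^2}\mathrm{SER}_{\rm opt},\qquad \mathrm{SER}_\beta\le2e^{-c/\sigma^2}\mathrm{SER}_{\rm box}.$$

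Either the basic algorithm has a nearly optimal error exponent, or superiorization increases that exponent. Because $\sigma_0$ is independent of $K$, the statement includes large systems at fixed SNR, where the expected number of errors is proportional to $K$.

## IV. Examples

**Gaussian channels.** Let $\mathbf H$ have i.i.d. $\mathcal N(0,1)$ entries, and condition on a set $\mathcal F$ of size $j\le N$. By rotational invariance, every unit linear functional of $\mathbf u^{\mathcal F}$ has the law of a single entry. That entry is $\sigma$ times a standard Gaussian variable, divided by an independent chi variable $\chi_{N-j+1}$. By the Cramér–Wold theorem, $\mathbf u^{\mathcal F}\overset d=\sigma\mathbf g/\chi_{N-j+1}$ with $\mathbf g$ standard Gaussian. So (5), averaged over the channel, becomes

$$1-\mathbb E\,\mathrm{VER}_{\rm box}=\sum_{j=0}^{\min\{K,N\}}\binom Kj q^j(1-q)^{K-j}\ \mathbb E\Big[\big(1-2Q(\chi_{N-j+1}/\sigma)\big)^j\Big].$$

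For $M=2$, this is the exact value of the probability whose limit is found in [9]. It holds for all $N$, $K$, and $\sigma$, including the critical regime $N/K\to1/2$ excluded there.

Likewise, for $N/K\to\delta>q$ and $\sigma^2$ proportional to $K$, the channel average of $\bar p_k$ is asymptotic to $2qQ(\sqrt{N-qK}/\sigma)$. This is the bound in [8, Eq. (15)].

**Correlated pairs.** Let $\mathbf G$ be block diagonal, with $2\times2$ blocks that have unit diagonal and off-diagonal entries $r\in(0,1)$. Then

$$\bar p_k=2q\big[q\,Q(\sqrt{1-r^2}/\sigma)+(1-q)\,Q(1/\sigma)\big].$$

As $\sigma\to0$, the quantity $-2\sigma^2\log\mathrm{SER}$ tends to $1-r^2$ for the box detector. For the optimal detector it tends to $\min\{1,2-2r\}$, which is larger. Hence Theorem 4 gives an exponential gain for every $r$ and every admissible $\beta>0$.

**A fixed transmit signal.** The average over $\mathbf s$ cannot be dropped. Let $M=2$ and $N=K$. Let $\mathbf h_2,\dots,\mathbf h_K$ be the corresponding standard basis vectors, and let $\mathbf h_1=(2^{-1/2},-\gamma,\dots,-\gamma)^T$ with $\gamma=(2K-2)^{-1/2}$. This channel has a bounded condition number. For $\mathbf s=(-1,\dots,-1)^T$, the error $e_1$ minimizes

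$$(t/\sqrt2-w_1)^2+\sum_{j\ge2}d(w_j+\gamma t,[0,2])^2$$

over $t\in[0,2]$. Since $\mathbb E[w_j-P_{[0,2]}(w_j)]<0$, the derivative at $t=2$ tends to $-\infty$ in probability as $K\to\infty$. For this signal, the box detector errs in symbol $1$ with probability tending to one at every fixed SNR. Its error probability averaged over $\mathbf s$ is nevertheless at most $Q(1/(\sqrt2\sigma))$.

## V. Conclusion

We showed that box constraints can be symmetrized without changing the law of the estimation error. This gave the exact vector error probability of the box detector on every channel, as well as SER bounds that do not deteriorate with the dimension. It also gave two guarantees that superiorization reduces detection errors.

These guarantees concern the recursion (8) on channels of full column rank. They do not cover the particular parameter schedules simulated in [5], and our proof of Theorem 4 yields a very small $\sigma_0$. We do not know whether $\mathrm{VER}_\beta\le\mathrm{VER}_{\rm box}$ holds for all admissible $\beta$ at all SNRs.

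## VI. Appendix

### A. Proof of Lemma 1

Condition on all factors except the $k$th, and regard $\Psi$ as a function $\psi$ of that factor. The union and the intersection of $[-a,b]$ and $[-b,a]$ are $[-a,a]$ and $[-b,b]$, in some order. Hence (2) gives

$$\psi([-a_k,b_k])+\psi([-b_k,a_k])=\psi([-a_k,a_k])+\psi([-b_k,b_k]).$$

Taking expectations yields $\mathbb E\psi([-a_k,b_k])=\mathbb E\psi([-b_k,b_k])$. The box obtained by symmetrizing the $k$th factor is again balanced, so we can apply this step for $k=1,\dots,K$. ∎

### B. Proof of Theorem 1

(a) Write $\mathbf x\trianglelefteq\mathbf x'$ if $(f(\mathbf x),x_1,\dots,x_K)$ is lexicographically at most $(f(\mathbf x'),x_1',\dots,x_K')$. This is a total order, and $\mathbf x_f(\mathcal D)$ is the least element of $\mathcal D$. If $\mathbf x\trianglelefteq\mathbf x'$, then convexity of $f$ gives $\mathbf z\trianglelefteq\mathbf x'$ for every $\mathbf z$ on the segment between them.

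Let $\mathcal D,\mathcal D'$ be adjacent boxes with least elements $\mathbf x\trianglelefteq\mathbf x'$. Then $\mathbf x_f(\mathcal D\cup\mathcal D')=\mathbf x$. The segment from $\mathbf x$ to $\mathbf x'$ is connected and lies in $\mathcal D\cup\mathcal D'$, so it contains a point $\mathbf z\in\mathcal D\cap\mathcal D'$. Since $\mathbf z\trianglelefteq\mathbf x'$ and $\mathbf z\in\mathcal D'$, we have $\mathbf z=\mathbf x'$. Thus $\mathbf x_f(\mathcal D\cap\mathcal D')=\mathbf x'$.

Consequently, every real function of $\mathbf x_f(\cdot)$ is a valuation, and Lemma 1 applies.

(b) For fixed $t$, the number $P_{[-a,b]}(t)$ depends only on $b$ if $t\ge0$, and only on $a$ if $t<0$. Passing from two intervals to their union and intersection only permutes their right endpoints and permutes their left endpoints. Hence, for fixed $\mathbf e$, the indicator of $\mathbf e=P_{\mathcal D}T(\mathbf e)$ is a valuation in $\mathcal D$. Apply Lemma 1 and sum over $\mathbf e\in\mathcal E$. This sum commutes with the expectations, which are finite sums of nonnegative terms. ∎

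### C. Proof of Theorem 2

By Theorem 1(a), we may replace $\hat{\mathbf x}-\mathbf s$ by the lexicographically smallest minimizer $\mathbf e$ of $\|\mathbf H\mathbf e-\mathbf w\|^2$ over $\mathcal C^\circ$. Condition on $\mathcal C^\circ$. We have $e_k=0$ outside $\mathcal F$, and $b_k\ge2$ on $\mathcal F$.

(a) If $\|\mathbf e\|_\infty<1$, then $\mathbf e$ lies in the relative interior of $\mathcal C^\circ$. In that case $\mathbf H_{\mathcal F}$ is injective, since otherwise a small step along a kernel vector would give a lexicographically smaller minimizer. Stationarity then gives $\mathbf e_{\mathcal F}=\mathbf u^{\mathcal F}$. Conversely, if $\mathbf H_{\mathcal F}$ is injective and $\|\mathbf u^{\mathcal F}\|_\infty<1$, then $\mathbf u^{\mathcal F}$ is feasible and is the unique minimizer.

(b) Let $k\in\mathcal F$ and $d_k:=d_k(\mathcal F)$. We claim that $\mathbb P(|e_k|\ge1\mid\mathcal C^\circ)\le2Q(d_k/\sigma)$. This is trivial for $d_k=0$. Otherwise, let $\mathbf r$ be the component of $\mathbf h_k$ orthogonal to the other columns of $\mathbf H_{\mathcal F}$. Then

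$$e_k=\langle\mathbf r,\mathbf H\mathbf e\rangle/d_k^2=\langle\mathbf r,P_{\mathbf H\mathcal C^\circ}(\mathbf w)\rangle/d_k^2.$$

The projector onto a symmetric convex set is odd and nonexpansive. So $e_k$ is an odd, $1/d_k$-Lipschitz function of $\mathbf w$, and Fact 1 proves the claim. The event $k\in\mathcal F$ has probability $q$ and is independent of $d_k(\mathcal F)$, which gives (6).

(c) The upper bound follows from (b). Put $\kappa:=L/m$ and $t:=\sqrt m/\sigma$. We may assume $t\ge1$, because the lower bound is negative otherwise. For $k\in\mathcal F$, we have $t_k:=d_k/\sigma\in[t,\sqrt\kappa\,t]$.

Extend $\mathbf u:=\mathbf u^{\mathcal F}$ by zeros. The point $\mathbf e$ minimizes $\|\mathbf H(\mathbf e-\mathbf u)\|$ over $\mathcal C^\circ$. Comparison with $P_{\mathcal C^\circ}(\mathbf u)$ gives

$$\|\mathbf e-\mathbf u\|^2\le\kappa\sum_{k\in\mathcal F}(|u_k|-2)_+^2.$$

Moreover, for every $\delta>0$,

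$$\#\{k\mid |e_k|\ge1\}\ge\#\{k\mid |u_k|\ge1+\delta\}-\delta^{-2}\|\mathbf e-\mathbf u\|^2.$$

By (1), we have $Q((1+\delta)t_k)\ge(1-\delta(1+t_k^2))Q(t_k)$ and

$$\mathbb E(|u_k|-2)_+^2=\frac4{t_k^2}\int_0^\infty xQ(2t_k+x)\,dx\le\frac{Q(2t_k)}{t_k^4}\le\frac{e^{-3t^2/2}}{t^4}Q(t_k).$$

Take $\delta=t^{-2}e^{-t^2/2}$ and use $1+t_k^2\le2\kappa t^2$. The conditional expected number of errors is then at least

$$\Big(1-2\kappa e^{-t^2/2}-\frac\kappa2e^{-t^2/2}\Big)\sum_{k\in\mathcal F}2Q(t_k).$$

Averaging over $\mathcal C^\circ$ proves (7). ∎

### D. Proof of Theorem 3

By Theorem 1(b), the error has the law of the fixed point $\mathbf e$ of $P_{\mathcal C^\circ}T$, with $T$ as in (10). A point supported on $\mathcal F$ with $\|\mathbf e\|_\infty<1$ is this fixed point if and only if $T(\mathbf e)_{\mathcal F}=\mathbf e_{\mathcal F}$. That equation is equivalent to $\mathbf u^{\mathcal F}=\Phi_{\mathcal F}(\mathbf e_{\mathcal F})$, which proves (11).

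Fix $\mathcal F\neq\emptyset$ and put $\mathcal U:=(-1,1)^{\mathcal F}$. Let $g$ be the density of $\mathbf u^{\mathcal F}\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma=\sigma^2\mathbf G_{\mathcal F}^{-1}$, and let $\mathbf W:=\boldsymbol\Sigma/(\mu\sigma^2)-\mathbf I$. By (9), $\beta\ell\|\mathbf W\|<1$. Hence $\Phi_{\mathcal F}$ is bi-Lipschitz with positive Jacobian, and the conditional probability of success is

$$\int_{\mathcal U}g\big(\mathbf e+\beta\mathbf W\phi(\mathbf e)\big)\det\big(\mathbf I+\beta\mathbf W\,\mathrm{diag}\,\phi'(\mathbf e)\big)\,d\mathbf e.$$

Its derivative at $\beta=0$ is $\int_{\mathcal U}\mathrm{div}(g\mathbf W\phi)$. Since $\phi(\pm1)=0$, we have $\int_{\mathcal U}\mathrm{div}(g\phi)=0$. The derivative therefore equals $(\mu\sigma^2)^{-1}\sum_{j\in\mathcal F}I_j$, where

$$I_j:=\int_{\mathcal U}\big\langle\boldsymbol\Sigma_{\cdot j},\nabla\big(g(\mathbf e)\phi(e_j)\big)\big\rangle\,d\mathbf e.$$

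We determine the sign of $I_j$ by conditioning on one coordinate, as in Šidák's work [24]. Write $\mathbf u^{\mathcal F}=t\mathbf b+\mathbf r$, with $t=u_j^{\mathcal F}$ and $\mathbf b=\boldsymbol\Sigma_{\cdot j}/\Sigma_{jj}$. Then $r_j=0$, and the other entries of $\mathbf r$ form a nondegenerate Gaussian vector independent of $t$. Let $g_j$ be the density of $t$, and put

$$\pi_j(t):=\mathbb P\big(|r_i+tb_i|<1\text{ for all }i\in\mathcal F\setminus\{j\}\big).$$

In these coordinates, the directional derivative in $I_j$ is $\Sigma_{jj}\partial_t$. Integration by parts and Fact 2 give

$$I_j=\Sigma_{jj}\int_{-1}^1(g_j\phi)'\,\pi_j\,dt=-2\Sigma_{jj}\int_0^1g_j\,\phi\,\pi_j'\,dt\ge0.$$

Finally, let $G_{ij}\ne0$ for some $i\neq j$. The event $\mathcal F=\{i,j\}$ has positive probability, and on it $b_i\ne0$. Then $\pi_j'(t)<0$ for all $t>0$. Since $\phi>0$ on $(0,1)$, we obtain $I_j>0$. ∎

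### E. Proof of Theorem 4

The idea is that, after symmetrization, an error in one symbol requires large noise in a subspace of bounded dimension. We show that the perturbation increases the required noise energy, unless the cheapest error pattern is close to one that also confuses the optimal detector.

By Theorem 1(b), we may study the fixed point $\mathbf e$ of $P_{\mathcal C^\circ}T$. Condition on $\mathcal C^\circ$. Through Lemma 4, we index signal vectors by $\mathcal F$ and write $\mathbf H,\mathbf G$ for $\mathbf H_{\mathcal F},\mathbf G_{\mathcal F}$, which still satisfy (9). All constants, and the meaning of "small $\sigma$", are independent of $K,N,M,\mathbf H$, and $\mathcal C^\circ$.

Put $\mathbf R:=\mathbf I-\mu\mathbf G$, $\alpha:=1-\beta$, and $\theta:=\min\{\tau,1/2\}$. Let $\psi$ act entrywise by $\psi_j:=\zeta\circ P_{[-b_j,b_j]}$. The vector $\mathbf p:=T(\mathbf e)_{\mathcal F}$ is the unique solution of

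$$\mathbf p=\mathbf R\psi(\mathbf p)+\mu\mathbf H^T\mathbf w, \tag{13}$$

and $|e_k|\ge1$ if and only if $|p_k|\ge1$. The right side of (13) is a contraction in $\mathbf p$ with factor $1-\mu^2m^2$. Hence $\mathbf p$ is an odd function of $\mathbf w$ with Lipschitz constant $C_1:=\sqrt L/(\mu m^2)$.

The functions $\eta_j(t):=\psi_j(t)-\alpha t$ are odd and $1$-Lipschitz, and they vanish on $[-\theta,\theta]$. In terms of $\eta$, (13) reads

$$\mathbf p=\mathbf A\eta(\mathbf p)+\mathbf B\mathbf w,\qquad \mathbf A:=(\mathbf I-\alpha\mathbf R)^{-1}\mathbf R,\quad \mathbf B:=\mu(\mathbf I-\alpha\mathbf R)^{-1}\mathbf H^T. \tag{14}$$

The matrix $\mathbf A$ is symmetric, with $\|\mathbf A\|\le C_2:=1/(\mu m)$. The matrix $\mathbf B':=\mu^{-1}\mathbf H\mathbf G^{-1}(\mathbf I-\alpha\mathbf R)$ is a right inverse of $\mathbf B$, with $\|\mathbf B'\|\le C_3:=1/(\mu\sqrt m)$. With $c_0:=\beta\tau/\mu$, define

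$$D_j^2:=\min_{\mathbf z:\ z_j=1}\ \|\mathbf H\mathbf z\|^2+c_0\,d\big(\mathbf z,\{0,\pm1\}^{\mathcal F}\big)^2. \tag{15}$$

Note that $m\le D_j^2\le L$.

**Lemma 2.** *Let $\mathcal J\subset\mathcal F$. If $\mathbf p'=\mathbf A\mathbf 1_{\mathcal J}\eta(\mathbf p')+\mathbf B\mathbf w'$ and $\max_{j\in\mathcal J}|p_j'|\ge1$, then $\|\mathbf w'\|\ge\min_{j\in\mathcal J}D_j$.*

*Proof:* The equation is (13) with $\psi$ replaced by $\tilde\psi$, where $\tilde\psi_j=\psi_j$ on $\mathcal J$ and $\tilde\psi_j(t)=\alpha t$ elsewhere. Its solution is unique, and it is continuous and odd in $\mathbf w'$. After multiplying $\mathbf w'$ by a number in $[-1,1]$, we may thus assume that $|p_i'|\le1$ on $\mathcal J$ and that $p_j'=1$ for some $j\in\mathcal J$.

Let $\mathbf z:=\tilde\psi(\mathbf p')$. Then $z_j=1$ and $\mathbf H^T\mathbf w'=\mathbf G\mathbf z+(\mathbf p'-\mathbf z)/\mu$, so

$$\|\mathbf w'\|^2\ge2\langle\mathbf w',\mathbf H\mathbf z\rangle-\|\mathbf H\mathbf z\|^2=\|\mathbf H\mathbf z\|^2+\frac2\mu\sum_iz_i(p_i'-z_i).$$

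For $i\notin\mathcal J$, the summand is $\beta z_i^2/\alpha\ge\beta z_i^2$. For $i\in\mathcal J$, we have $|z_i|\le1$ and the summand is $\beta|z_i||\phi(p_i')|$. Here

$$|\phi(p_i')|\ge\tau\, d(p_i',\mathbb Z)\ge\tfrac23\tau\, d(z_i,\mathbb Z),$$

because $\zeta$ is $\frac32$-Lipschitz and fixes the integers. Every summand is therefore at least $\frac23\beta\tau\,d(z_i,\{0,\pm1\})^2$, which gives $\|\mathbf w'\|^2\ge D_j^2$. ∎

The next lemma shows that many weak couplings are very unlikely to add up.

**Lemma 3.** *For every $\delta'>0$ there is $\nu>0$ such that, for small $\sigma$, all $\mathbf a$ with $\|\mathbf a\|\le1$ and $\|\mathbf a\|_\infty\le\nu$ satisfy*

$$\mathbb P\big(|\langle\mathbf a,\eta(\mathbf p)\rangle|\ge\delta'\big)\le2e^{-L/\sigma^2}.$$

*Proof:* Suppose the inequality fails. By oddness, the event $\langle\mathbf a,\eta(\mathbf p)\rangle\ge\delta'$ then has probability greater than $e^{-L/\sigma^2}$. Take the coupling of Fact 3 for this event, and let $\boldsymbol\xi:=\mathbf p(\mathbf w')-\mathbf p(\mathbf w)$. Then $\mathbb E\|\boldsymbol\xi\|^2\le C_4^2$, where $C_4:=C_1\sqrt{2L}$. Since $\eta_j$ vanishes on $[-\theta,\theta]$,

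$$|\eta_j(p_j+\xi_j)-\eta_j(p_j)|\le|\xi_j|\,1\{|p_j|>\theta/2\}+2\xi_j^2/\theta,$$

where $\mathbf p=\mathbf p(\mathbf w)$. Oddness gives $\mathbb E\langle\mathbf a,\eta(\mathbf p)\rangle=0$. By the Cauchy–Schwarz inequality and Fact 1,

$$\delta'\le\mathbb E\langle\mathbf a,\eta(\mathbf p+\boldsymbol\xi)-\eta(\mathbf p)\rangle\le C_4\sqrt{2Q\big(\theta/(2C_1\sigma)\big)}+2\nu C_4^2/\theta.$$

This is false for $\nu=\delta'\theta/(4C_4^2)$ and small $\sigma$. ∎

**Lemma 4.** *For every $\varepsilon_1>0$ and small $\sigma$,*

$$\sum_{k\in\mathcal F}\mathbb P(|p_k|\ge1)\le\sum_{j\in\mathcal F}e^{-(D_j^2-\varepsilon_1)/(2\sigma^2)}. \tag{16}$$

*Proof:* Choose $\delta\in(0,1)$ so small that $2C_3\delta<\sqrt m$ and

$$(1-\delta)(D-2C_3\delta)^2\ge D^2-\varepsilon_1/2\quad\text{for all }D\in[\sqrt m,\sqrt L]. \tag{17}$$

Put $r:=\lceil(C_2(1+C_4)/\delta)^2\rceil$ and $n_0:=1$. For $i<r$, let $\nu_i$ be given by Lemma 3 with $\delta'=\delta/(C_2\sqrt{n_i})$, and put $n_{i+1}:=n_i(1+\nu_i^{-2})$.

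*Neighborhoods.* For $k\in\mathcal F$, define $\mathcal J_0:=\{k\}$ and

$$\mathcal J_{i+1}:=\mathcal J_i\cup\{j\mid |A_{lj}|>C_2\nu_i\text{ for some }l\in\mathcal J_i\}.$$

Each row of $\mathbf A$ has at most $\nu_i^{-2}$ entries of modulus greater than $C_2\nu_i$. Hence $\#\mathcal J_i\le n_i$. Since $\mathbf A$ is symmetric, the same count in reverse order shows that each $j$ belongs to $\mathcal J_r=\mathcal J_r(k)$ for at most $n_r$ indices $k$.

*A likely event.* For small $\sigma$, outside an event of probability at most $(2rn_r+1)e^{-L/\sigma^2}$, we have

$$\|\mathbf 1_{\mathcal J_i}\mathbf A\mathbf 1_{\mathcal F\setminus\mathcal J_{i+1}}\eta(\mathbf p)\|\le\delta\quad(i<r),\qquad \|\mathbf 1_{\mathcal J_r}\eta(\mathbf p)\|\le1+C_4. \tag{18}$$

The first bounds follow from Lemma 3, applied to the rows of $\mathbf A\mathbf 1_{\mathcal F\setminus\mathcal J_{i+1}}/C_2$ indexed by $\mathcal J_i$. The last bound follows from Fact 1. Indeed, its left side is at most $\|\mathbf 1_{\mathcal J_r}\mathbf p\|$, which is $C_1$-Lipschitz and has mean at most $C_1\sigma\sqrt{n_r}\le1$.

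*Localization.* Suppose that (18) holds and $|p_k|\ge1$. The $r$ sets $\mathcal J_{i+1}\setminus\mathcal J_i$ are disjoint. On one of them, $\eta(\mathbf p)$ therefore has norm at most $(1+C_4)/\sqrt r\le\delta/C_2$. For this $i$, put $\mathcal J:=\mathcal J_i$ and

$$\boldsymbol\xi:=\mathbf 1_{\mathcal J}\mathbf A\mathbf 1_{\mathcal F\setminus\mathcal J}\eta(\mathbf p),\qquad\text{so that }\|\boldsymbol\xi\|\le2\delta.$$

Let $\mathcal V$ be the span of the rows of $\mathbf B$ indexed by $\mathcal J_r$. It does not depend on $\mathbf w$, and $\dim\mathcal V\le n_r$. Define

$$\mathbf w':=P_{\mathcal V}(\mathbf w)+\mathbf B'\boldsymbol\xi,\qquad \mathbf p':=\mathbf A\mathbf 1_{\mathcal J}\eta(\mathbf p)+\mathbf B\mathbf w'.$$

By (14), $\mathbf p'$ and $\mathbf p$ agree on $\mathcal J$, which contains $k$. So Lemma 2 applies and yields

$$\|P_{\mathcal V}(\mathbf w)\|\ge\min_{j\in\mathcal J_r}D_j-2C_3\delta.$$

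*Summation.* The Chernoff bound gives $\mathbb P(\|P_{\mathcal V}(\mathbf w)\|\ge x)\le\delta^{-n_r/2}e^{-(1-\delta)x^2/(2\sigma^2)}$ for $x\ge0$. Using (17) and $D_j^2\le L$, we obtain

$$\mathbb P(|p_k|\ge1)\le C_5\sum_{j\in\mathcal J_r(k)}e^{-(D_j^2-\varepsilon_1/2)/(2\sigma^2)},$$

where $C_5:=\delta^{-n_r/2}+2rn_r+1$. Sum over $k$, and take $\sigma$ so small that $C_5n_r\le e^{\varepsilon_1/(4\sigma^2)}$. ∎

*Completion of the proof.* We return to the full matrix $\mathbf H$ and define

$$\Delta_j:=\min\{\|\mathbf H\mathbf z\|\mid \mathbf z\in\{0,\pm1\}^K,\ z_j=1\}\in[\sqrt m,\sqrt L].$$

We first bound $\mathrm{SER}_{\rm opt}$ from below by the genie argument of [25], [26]. A minimizer $\mathbf z$ has at most $L/m$ nonzero entries. Hence $\mathbf s+2\mathbf z\in\mathcal A^K$ with probability at least $q^{L/m}\ge2^{-L/m}$. For any detector, the error probabilities of symbol $j$ under two such signals $\mathbf s$ and $\mathbf s+2\mathbf z$ sum to at least $2Q(\Delta_j/\sigma)$. Each signal occurs in at most two such pairs. Therefore

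$$K\,\mathrm{SER}_{\rm opt}\ge2^{-L/m}\sum_{j\in\mathcal I}Q(\Delta_j/\sigma). \tag{19}$$

Put $\omega:=\varepsilon/(3L)$, so that $c_0\omega^2=8c$. Apply Lemma 4 with $\varepsilon_1:=\min\{4c,\varepsilon/2\}$. For $j\in\mathcal F$, let $\mathbf z$ attain the minimum in (15). There are two cases.

- If $d(\mathbf z,\{0,\pm1\}^{\mathcal F})\ge\omega$, then $D_j^2\ge d_j(\mathcal F)^2+8c$. The $j$th term in (16) is at most $e^{-2c/\sigma^2}e^{-d_j(\mathcal F)^2/(2\sigma^2)}$.
- Otherwise, rounding $\mathbf z$ gives $\Delta_j\le D_j+\sqrt L\,\omega$, and hence $\Delta_j^2\le D_j^2+\varepsilon$. The $j$th term is at most $e^{3\varepsilon/(4\sigma^2)}e^{-\Delta_j^2/(2\sigma^2)}$.

By (1), $e^{-x^2/(2\sigma^2)}/Q(x/\sigma)=O(1/\sigma)$ uniformly for $x\in[\sqrt m,\sqrt L]$. For small $\sigma$, the $j$th term is thus in both cases at most

$$e^{-c/\sigma^2}Q\big(d_j(\mathcal F)/\sigma\big)+e^{\varepsilon/\sigma^2}2^{-L/m}Q(\Delta_j/\sigma).$$

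Sum over $j\in\mathcal F$ and average over $\mathcal C^\circ$. By (7), for small $\sigma$,

$$\mathbb E\sum_{j\in\mathcal F}Q\big(d_j(\mathcal F)/\sigma\big)=\tfrac12\sum_j\bar p_j\le K\,\mathrm{SER}_{\rm box}.$$

Together with (19), this proves (12). ∎

## References

[1] P. L. Combettes, "The foundations of set theoretic estimation," *Proc. IEEE*, 1993.

[2] Y. Censor, R. Davidi, and G. T. Herman, "Perturbation resilience and superiorization of iterative algorithms," *Inverse Problems*, 2010.

[3] Y. Censor and E. Levy, "An analysis of the superiorization method via the principle of concentration of measure," *Appl. Math. Optim.*, 2021.

[4] K. Barshad and Y. Censor, "A new theorem of alternatives leading to sufficient conditions for the superiorization guarantee question of Dynamic String-Averaging in the inconsistent case," arXiv:2607.26489, 2026.

[5] J. Fink, R. L. G. Cavalcante, and S. Stańczak, "Superiorized adaptive projected subgradient method with application to MIMO detection," arXiv:2203.01116, 2022.

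[6] I. Yamada and N. Ogura, "Adaptive projected subgradient method for asymptotic minimization of sequence of nonnegative convex functions," *Numer. Funct. Anal. Optim.*, 2005.

[7] P. H. Tan, L. K. Rasmussen, and T. J. Lim, "Constrained maximum-likelihood detection in CDMA," *IEEE Trans. Commun.*, 2001.

[8] C. Thrampoulidis, W. Xu, and B. Hassibi, "Symbol error rate performance of box-relaxation decoders in massive MIMO," *IEEE Trans. Signal Process.*, 2018, arXiv:1711.11215.

[9] H. Hu and Y. M. Lu, "The limiting Poisson law of massive MIMO detection with box relaxation," arXiv:2006.08416, 2020.

[10] C. Jeon, R. Ghods, A. Maleki, and C. Studer, "Optimality of large MIMO detection via approximate message passing," in *Proc. IEEE ISIT*, 2015.

[11] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, 2017.

[12] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," arXiv:2208.02753, 2022.

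[13] D. Papailiopoulos, "Polynomial-time MIMO detection at the maximum-likelihood threshold," arXiv:2609.19405, 2026.

[14] D. L. Donoho and J. Tanner, "Counting the faces of randomly-projected hypercubes and orthants, with applications," *Discrete Comput. Geom.*, 2010.

[15] O. L. Mangasarian and B. Recht, "Probability of unique integer solution to a system of linear equations," *European J. Oper. Res.*, 2011.

[16] A. Stickney and L. Watson, "Digraph models of Bard-type algorithms for the linear complementarity problem," *Math. Oper. Res.*, 1978.

[17] C. J. Klivans and E. Swartz, "Projection volumes of hyperplane arrangements," *Discrete Comput. Geom.*, 2011.

[18] Z. Kabluchko, "An identity for the coefficients of characteristic polynomials of hyperplane arrangements," arXiv:2008.06719, 2020.

[19] D. Lofano and G. Paolini, "Euclidean matchings and minimality of hyperplane arrangements," *Discrete Math.*, 2021.

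[20] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.

[21] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

[22] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, 1955.

[23] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[24] Z. Šidák, "On multivariate normal probabilities of rectangles: Their dependence on correlations," *Ann. Math. Statist.*, 1968.

[25] G. D. Forney, Jr., "Lower bounds on error probability in the presence of large intersymbol interference," *IEEE Trans. Commun.*, 1972.

[26] S. Verdú, "Minimum probability of error for asynchronous Gaussian multiple-access channels," *IEEE Trans. Inf. Theory*, 1986.
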